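# On the Maximum Deviation of the Sample Density in Growing Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Woodroofe's theorem on the relative stability of the maximum deviation is extended to product kernels in a dimension $d$ which may tend to infinity with the sample size $n$, the bandwidth $1/\tau$ tending to zero. The kernel is Lipschitz, with a square integrable derivative and a single nondegenerate maximum. The density is nearly constant on the scale of the kernel, and is at most $C^d$ times its infimum over the unit cube. The norming is then $\sqrt{2d\log(\tau\sqrt d)}$, rather than the $\sqrt{2d\log\tau}$ of the fixed-dimensional theory. When $d\to\infty$, stability with this norming holds if $\liminf n/n_*\ge1$, where $n_*$ is explicit. This condition is also necessary, provided that $n\ge c^dn_*$ for some $c>0$ and that the density is near its infimum on a set which is not too small. Under the same provisos we find the limits below the threshold, except when $2\log\tau/\log d$ tends to a positive integer.

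## 1. Introduction.

Let $X_1,\dots,X_n$ be independent random vectors in $\mathbb R^d$ with density $f$, let $K$ be a probability density on the line, and let $\tau=\tau_n\to\infty$. The sample density with bandwidth $1/\tau$ is

$$f_n(x)=\frac{\tau^d}{n}\sum_{i=1}^n\prod_{j=1}^dK(\tau(x_j-X_{ij})).\tag{1.1}$$

With $I=[0,1]^d$, put

$$Y_n(x)=\sqrt{\frac n{\tau^d}}\;\frac{f_n(x)-Ef_n(x)}{\|K\|_2^d\sqrt{f(x)}},\qquad M_n^+=\sup_IY_n,\qquad M_n=\sup_I|Y_n|.\tag{1.2}$$

For $d=1$, Woodroofe (1966, Theorem 5.1) proved that $M_n^+$ and $M_n$ are asymptotic in probability to $\sqrt{2\log\tau}$. He centered at $f$, took $K$ Lipschitz and $f$ Hölder continuous, and kept $n$ between suitable powers of $\tau$. Limit distributions were later found by Bickel and Rosenblatt (1973) and Rio (1994). Stute (1982, 1984) obtained almost sure convergence for regular bandwidth sequences with $\tau^d\log\tau=o(n)$. More general versions are due to Deheuvels and Mason (1992), Giné and Guillou (2002), and Mason (2004). In all of this work $d$ is fixed and the first order norming is $\sqrt{2d\log\tau}$.

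Less is known when $d$ grows. McDonald (2017) gives minimax rates. Biroli and Mézard (2024) find phase transitions in the distribution of $f_n$ at one typical point when $\log n$ is proportional to $d$. We know of no earlier determination of the exact size of $M_n$ when $d\to\infty$.

Here $d$ and $f$ may depend on $n$. Write $\underline f=\inf_If$ and

$$L=d\log(\tau\sqrt d),\qquad H=\tfrac12d\log d,\qquad b_*=\sqrt{2L}-\sqrt{2(L-H)},$$

$$n_*=\frac{\tau^d}{\underline f\,b_*^2}\left(\frac{\|K\|_\infty}{\|K\|_2}\right)^{2d}\qquad(d\ge2).\tag{1.3}$$

Suppose that $d\to\infty$, that $K$ is smooth with one nondegenerate peak, and that $f$ is locally nearly constant and globally at most $C^d\underline f$. These are conditions (K1), (K2) and (F) of section 2. Our main result, Theorem 5.3, says that

$$M_n/\sqrt{2L}\to1\ \text{ in probability if }\ \liminf n/n_*\ge1.$$

The converse holds if $n\ge c^dn_*$ for some $c>0$ and $f$ is near $\underline f$ on a set which is not too small (condition (M)). Thus the classical norming fails unless $\log d=o(\log\tau)$, and the classical condition on the order of $n$ gives way to a threshold with an exact constant.

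Theorem 5.2 treats the other side of the threshold under the same assumptions. If $n_*/n\to r^2\in(1,\infty)$, then $M_n/\sqrt{2L}$ tends to $r$ when $\log\tau=o(\log d)$, and to $(r+r^{-1})/2$ when $\log d=o(\log\tau)$. Both theorems follow from variational bounds, Theorem 5.1, which do not require (M).

For bounded $d$ the proof needs only a Lipschitz kernel, so that Woodroofe's theorem is contained in ours. We claim nothing essentially new in that case. All our results concern convergence in probability.

The results reflect a competition between two effects. The cube contains about $e^L$ nearly uncorrelated locations, as the tail formulas for smooth Gaussian fields would suggest (Piterbarg, 1996). Near the threshold, each observation lying close to the peak of the kernel costs about $e^{-H}$ in probability, and raises $Y_n$ by an amount comparable to $b_*$.

The upper bound uses Bernstein's inequality and a form of dyadic chaining in which each translate of the kernel is a convex combination of product functions. The lower bound uses the second moment of an integral over locations, as in Cramér (1962) and Woodroofe (1966). The integrand is a truncated likelihood ratio, a device from signal detection (Ingster and Suslina, 2003; see also Siegmund and Yakir, 2000).

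Section 2 states the assumptions and collects some estimates. Section 3 proves a large deviation inequality. Section 4 bounds the maximum from above and below, and section 5 gives the theorems and two examples.

## 2. Preliminaries.

The kernel does not depend on $n$. We write $|D|$ for Lebesgue measure and $|u|_\infty=\max_j|u_j|$. The following two conditions, and $\tau\to\infty$, are assumed throughout.

**(K1)** $K$ is a Lipschitz probability density.

**(F)** $\underline f>0$, and there are a constant $C_0$ and numbers $B=B_n\le C_0^d$, $R=R_n\ge1$ such that $f\le B\underline f$ on $\mathbb R^d$,

$$\sup\left\{\left|\frac{f(y)}{f(x)}-1\right|:x\in I,\ |y-x|_\infty\le\frac{R+1}\tau\right\}\to0,\qquad dB\int_{|u|>R}K(u)\,du\to0.$$

A fixed bounded density which is positive and continuous near $I$ satisfies (F) with $R=\sqrt\tau$. Two more conditions are used only where stated.

**(K2)** $K'\in L_2$; the maximum of $K$ is attained only at $0$; and $K$ is twice continuously differentiable near $0$, with $K''(0)<0$.

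**(M)** For each $\epsilon>0$, $\ \log|\{x\in I:f(x)\le(1+\epsilon)\underline f\}|=o(d\log\tau)$.

The Gaussian, Epanechnikov and biweight kernels satisfy (K1) and (K2).

Put $g=K/\|K\|_\infty$, $a=\int g^2$ and $G(u)=\prod_jg(u_j)$. For a function $T$ on $\mathbb R^d$ write $T_x(z)=T(\tau(x-z))$. Let $P$ be the law of $X_1$, let $PU=EU(X_1)$, and let $S(U)=\sum_i\{U(X_i)-PU\}$. Then

$$Y_n(x)=b(x)S(G_x),\qquad b(x)=\left(\frac{\tau^d}{na^df(x)}\right)^{1/2}.$$

So $b(x)$ is the contribution to $Y_n(x)$ of an observation at $x$. Let $\bar b=\sup_Ib$. For $d\ge2$,

$$\bar b/b_*=\sqrt{n_*/n},\qquad H^2/2\le Lb_*^2\le2H^2.\tag{2.1}$$

Until the end of Theorem 5.1 we work in one of two cases.

**Case I.** $d$ is constant and $L\bar b^2\to0$.

**Case II.** $d\to\infty$, (K2) holds, and $L\bar b^2\le C_0^d$ for large $n$.

Since $C_0$ may be enlarged, the last inequality amounts to $n\ge c^dn_*$ for some $c>0$.

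Below, $c$ and $C$ are positive constants which may change from line to line. Inequalities are asserted for large $n$, and $o(\cdot)$ terms are uniform in the points and functions involved. Note that $\underline f\le1$ and $d=o(L)$.

Let $q=\lceil\sqrt d\log\tau\rceil$ and $\delta=\tau/(q\lceil\tau\rceil)$, so that $d\delta^2\to0$. For $0\le t<\delta$ and $m\ge1$, put $t_0=0$, $t_m=2^{-m}\delta\lfloor2^mt/\delta\rfloor$, $w_m=(\sqrt2-1)2^{-m/2}$, and

$$h_{m,t}(u)=g(u)+w_m^{-1}\{g(u+t_m)-g(u+t_{m-1})\}.$$

The $w_m$ sum to one, and by telescoping

$$g(u+t)=\sum_{m\ge1}w_mh_{m,t}(u).\tag{2.2}$$

The family $\mathcal G_m=\{h_{m,t}:0\le t<\delta\}$ contains $g$ and has at most $2^m$ members. Let $\mathcal G=\bigcup_m\mathcal G_m$, and let $\mathcal T$ consist of the products $T(u)=\prod_jh_j(u_j)$ with all $h_j\in\mathcal G$. Finally, put $\rho(t)=a^{-1}\int g(u)g(u+t)\,du$.

**Lemma 2.1.** *For $h\in\mathcal G$,*

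$$\|h\|_\infty\le1+o(1/d),\qquad\int h^2\le a+o(1/d),\qquad\int_{|u|>R+1}h^2\le C\int_{|u|>R}g.\tag{2.3}$$

*In Case II, if $h\in\mathcal G$ or $h=\rho$, then*

$$\int|h|^p\le Cp^{-1/2},\qquad2\le p\le d.\tag{2.4}$$

**Proof.** Let $h=h_{m,t}$ and $\Delta(u)=g(u+t_m)-g(u+t_{m-1})$. By (K1), $|\Delta|\le C2^{-m}\delta$. Hence

$$|h-g|\le C\delta,\qquad(h-g)^2(u)\le C\delta\{g(u+t_m)+g(u+t_{m-1})\}.$$

This gives the last bound in (2.3), and all of (2.3) in Case I.

Consider Case II. Since $\int gg'=0$, we have $a\rho'(t)=\int\{g(u)-g(u+t)\}g'(u+t)\,du$, and so $|\rho'(t)|\le C|t|$. Also $\|\Delta\|_2\le2^{-m}\delta\|g'\|_2$. Therefore

$$\int h^2=a+2aw_m^{-1}\{\rho(t_m)-\rho(t_{m-1})\}+w_m^{-2}\|\Delta\|_2^2\le a+C\delta^2.$$

By (K1) and (K2), $|g'(u)|\le C\min(|u|,1)$ a.e. and $g(u)\le1-2c\min(u^2,1)$. Thus

$$|h-g|(u)\le C\delta\{\min(|u|,1)+\delta\}\le c\min(u^2,1)+C\delta^2,$$

and

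$$|h(u)|\le1+C\delta^2-c\min(u^2,1).\tag{2.5}$$

This completes (2.3).

The function $\rho$ also satisfies (2.5). Indeed, $2a\{1-\rho(t)\}=\|g(\cdot+t)-g\|_2^2$ is continuous, is positive for $t\ne0$, tends to $2a$ at infinity, and is asymptotic to $t^2\|g'\|_2^2$ at zero. Moreover $\int\rho^2\le\int\rho<\infty$. Since $p\delta^2\to0$, (2.5) yields

$$\int|h|^p\le C\int_{-1}^1e^{-cpu^2}du+Ce^{-c(p-2)}\int h^2,$$

which proves (2.4). ∎

Let $\gamma_0=1$ in Case I and $\gamma_0=d^{-4}$ in Case II. Put $G^\circ(u)=G(u)1\{|u|_\infty\le R,\ G(u)\le\gamma_0\}$.

**Lemma 2.2.** *Uniformly in $x\in I$ and $T\in\mathcal T$,*

$$nb(x)^2PT_x^2\le1+o(1),\qquad nb(x)^2P(G^\circ_x)^2\to1,\qquad PG_x\to0,\qquad nb(x)^2(PG_x)^2\to0.$$

**Proof.** For any integrable $U$,

$$nb(x)^2PU_x=a^{-d}\int U(u)\frac{f(x-u/\tau)}{f(x)}\,du.\tag{2.6}$$

The ratio of densities is $1+o(1)$ on $|u|_\infty\le R+1$ and is at most $B$ elsewhere. By (2.3), $\int T^2\le(1+o(1))a^d$, and the part of this integral over $|u|_\infty>R+1$ is at most $Cda^d\int_{|u|>R}g=o(a^d/B)$. This proves the first assertion.

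The second follows in the same way, because in Case II

$$\int G^21\{G>\gamma_0\}\le d^4\left(\int g^3\right)^d=o(a^d).$$

The last two follow from $PG_x\le(C/\tau)^d$ and $nb(x)^2PG_x\le C^d$. ∎

## 3. Large Deviations.

For $\beta\ge0$ and $\ell\ge0$ define

$$\psi(\beta,\ell)=\max_k\left\{k\beta+\sqrt{2(\ell-kH)}\right\}.\tag{3.1}$$

In Case II, $k$ runs over the integers in $[0,\ell/H]$. In Case I only $k=0$ is allowed. Put $\psi=0$ for $-\infty\le\ell<0$.

The function $\psi$ is nondecreasing in both arguments and is at least $\sqrt{2\ell}$. In Case II, $\psi(\beta,\ell)\ge\beta\ell/(2H)$ for $\ell\ge H$. It follows in both cases that

$$\psi(\beta,j\ell)\le3j\,\psi(\beta,\ell)\qquad(j\ge1,\ \ell\ge H).\tag{3.2}$$

**Theorem 3.1.** *In Case I or II there is a sequence $\kappa=\kappa_n\to0$ such that, for all $y\in I$, $0<\beta\le b(y)$, $T\in\mathcal T$ and $\ell\ge H$,*

$$\Pr\left\{\beta|S(T_y)|>(1+\kappa)\psi(\beta,\ell)+\kappa\frac{L+\ell}{\sqrt L}\right\}\le e^{-(1-\kappa)\ell+\kappa L}.\tag{3.3}$$

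**Proof.** By Lemma 2.2, $n\beta^2PT_y^2\le v$ for a sequence $v\to1$. Given $\gamma>0$, let $N$ be the number of $i$ with $|T_y(X_i)|>\gamma$. Put $\mu=EN$ and $Z=\beta S(T_y1\{|T_y|\le\gamma\})$.

No observation contributes both to $N$ and to the truncated sum. Using $1+u\le e^u$, and $e^u-1-u\le u^2/\{2(1-|u|)\}$ for $|u|<1$, we get

$$Ee^{\theta Z+sN}\le\exp\left\{\frac{v\theta^2}{2(1-|\theta|\beta\gamma)}+\mu e^s\right\}\qquad(s\ge0,\ |\theta|\beta\gamma<1).$$

For $z\ge0$, take $\theta=\pm\zeta/(1+\beta\gamma\zeta)$ with $\zeta=\sqrt{2z/v}$. Markov's inequality gives

$$\Pr\{N\ge k,\ |Z|>\sqrt{2vz}+\beta\gamma z\}\le2\exp(-z-sk+\mu e^s).\tag{3.4}$$

Suppose first that we are in Case I, or in Case II with $L\beta^2\le1/d$. Take $\gamma=2$, so that $N=\mu=0$ by (2.3). As $\beta=o(L^{-1/2})$, (3.4) with $k=s=0$ and $z=\ell$ gives (3.3).

Now suppose that we are in Case II and $L\beta^2>1/d$. Take $\gamma=d^{-2}$ and $p=d/\log d$. By (2.6), Markov's inequality and (2.4),

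$$\mu\le\beta^{-2}a^{-d}B\,\gamma^{-p}(Cp^{-1/2})^d\le\beta^{-2}\exp(-H+Cd\log\log d).$$

We may therefore choose $s=(1-o(1))H$, with $0\le s\le H$, so that $\mu e^s\le\beta^{-2}d^{-2}$. Then $\mu e^s\le L/d$ and $\beta\mu=o(\sqrt L)$.

Consider the event that either $N>\ell/H$, or

$$N\le\ell/H\quad\text{and}\quad|Z|>\sqrt{2v(\ell-NH)}+\beta\gamma\ell.$$

Apply the exponential bound with $\theta=0$ to the first alternative, and (3.4) to each possible value of $N$ in the second. The probability of the event is at most

$$(2\ell/H+3)\exp(-s\ell/H+L/d)\le\exp\{-(s-5)\ell/H+L/d\}.$$

Outside the event,

$$\beta|S(T_y)|\le|Z|+\beta(N+\mu)\|T\|_\infty\le(1+o(1))\psi(\beta,\ell)+\beta\gamma\ell+o(\sqrt L).$$

Finally, $\beta\gamma\ell\le2Hd^{-2}\psi(\beta,\ell)=o(\psi(\beta,\ell))$. ∎

## 4. Some Lemmas.

For $t>0$ define

$$\lambda_n(t)=\sup_{\beta\ge0}\ \psi\bigl(\beta,\ tL+\log|\{x\in I:b(x)\ge\beta\}|\bigr).\tag{4.1}$$

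Clearly

$$\sqrt{2tL}\le\lambda_n(t)\le\psi(\bar b,tL).\tag{4.2}$$

In this section $\epsilon\in(0,1)$ is fixed. We abbreviate "with probability tending to one" to "w.h.p."

**Lemma 4.1.** *In Case I or II, $M_n\le(1+\epsilon)\lambda_n(1+2\epsilon)$ w.h.p.*

**Proof.** Divide $I$ into $J=\lceil\tau\rceil^d$ equal cubes $Q$, and divide each $Q$ into $q^d$ cubes $y+[0,\delta/\tau]^d$. Put $\beta_Q=\inf_Qb$ and

$$\ell_Q=(1+\epsilon)L+\log|\{x\in I:b(x)\ge\beta_Q\}|.$$

Then $H\le(1+\epsilon)L-\log J\le\ell_Q\le2L$. If the cubes are listed in decreasing order of $\beta_Q$, the level set belonging to the $i$-th has measure at least $i/J$. Hence

$$\sum_Qe^{-\ell_Q}\le e^{-(1+\epsilon)L}J(1+\log J).$$

For a vector $\mathbf m=(m_1,\dots,m_d)$ of positive integers, let $|\mathbf m|=\sum m_j$ and $w_{\mathbf m}=\prod w_{m_j}$. Let $\mathcal T_{\mathbf m}$ consist of the products with $h_j\in\mathcal G_{m_j}$; it has at most $2^{|\mathbf m|}$ members.

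Apply Theorem 3.1 to every $Q$, each of its $q^d$ points $y$, every $\mathbf m$ and every $T\in\mathcal T_{\mathbf m}$, taking $\beta=\beta_Q$ and $\ell=\ell_Q+2|\mathbf m|$. Once $\kappa\le1/4$, the exceptional probabilities sum to at most

$$q^de^{3\kappa L}\Bigl(\sum_{m\ge1}2^me^{-3m/2}\Bigr)^d\sum_Qe^{-\ell_Q}\le e^{-\epsilon L+o(L)}.$$

Here we used that the inner series is less than one and that $\log(q^dJ)=L+o(L)$.

Suppose that none of the exceptional events occurs, and write $\lambda=\lambda_n(1+2\epsilon)$. We have $\psi(\beta_Q,\ell_Q+\epsilon L)\le\lambda$ and $\sqrt{2L}\le\lambda$. Use monotonicity when $2|\mathbf m|\le\epsilon L$, and (3.2) with $j=2|\mathbf m|/(\epsilon L)$ otherwise. This gives

$$\beta_Q|S(T_y)|\le\lambda\left\{1+o(1)+\frac{C|\mathbf m|}{\epsilon L}\right\},\qquad T\in\mathcal T_{\mathbf m}.$$

Let $x\in y+[0,\delta/\tau)^d$. Applying (2.2) in each coordinate gives $G_x=\sum_{\mathbf m}w_{\mathbf m}T^{\mathbf m}_y$, with $T^{\mathbf m}\in\mathcal T_{\mathbf m}$ depending on $x$. Now $\sum w_{\mathbf m}=1$ and $\sum w_{\mathbf m}|\mathbf m|=Cd=o(L)$. Thus $\beta_Q|S(G_x)|\le(1+o(1))\lambda$, and by continuity this holds throughout $Q$. By (F), $b\le(1+o(1))\beta_Q$ on $Q$. ∎

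**Lemma 4.2.** *Let a measurable set $D\subset I$, an integer $k\ge0$ and numbers $\beta,\theta\ge0$ be given for each $n$, with $b\ge\beta$ on $D$ and*

$$kH+\theta^2/2\le(1-\epsilon)L+\log|D|.\tag{4.3}$$

*In Case I assume that $k=0$. In Case II assume that either $\theta=0$, or $b\le d^3/\sqrt L$ on $D$. Then w.h.p.*

$$\sup_DY_n\ge(1-\epsilon)(k\beta+\theta)-L^{1/4}.$$

**Proof.** For $x\in D$ put $\varphi^x=\theta b(x)(G^\circ_x-PG^\circ_x)$. As $\theta^2\le2L$, the assumptions give $\|\varphi^x\|_\infty\le\theta b(x)\gamma_0\to0$. By Lemma 2.2 and the identity $G^\circ G=(G^\circ)^2$,

$$nP(\varphi^x)^2=(1+o(1))\theta^2,\qquad nb(x)P(\varphi^xG_x)=(1+o(1))\theta.\tag{4.4}$$

If $k\ge1$, so that we are in Case II, put

$$\eta=\frac1{\sqrt d\log d},\qquad V_x=x+[-\eta/\tau,\eta/\tau]^d,\qquad\pi_x=P(V_x).$$

On $V_x$ we have $G_x\ge(1-C\eta^2)^d\to1$. Also

$$n\pi_x=(1+o(1))b(x)^{-2}a^{-d}(2\eta)^d\ge Le^{-H-o(H)}.\tag{4.5}$$

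Moreover $k\le L/H$ and $n\ge\tau^da^{-d}\bar b^{-2}\ge L(\tau/C)^d$, so $k=o(n)$. If $k=0$, everything involving $V_x$ is to be omitted from what follows.

Define a new law $\Pr_x$ for the sample. Choose a set $\sigma$ of $k$ indices uniformly at random. Given $\sigma$, let the observations be independent, with law $P(\cdot\mid V_x)$ for $i\in\sigma$ and with density $(1+\varphi^x)f$ for $i\notin\sigma$. The likelihood ratio with respect to the original law is

$$\Lambda_x=\binom nk^{-1}\sum_\sigma\ \prod_{i\in\sigma}\frac{1\{X_i\in V_x\}}{\pi_x}\prod_{i\notin\sigma}\{1+\varphi^x(X_i)\}.$$

Let $\Omega_x$ be the event that

$$Y_n(x)\ge(1-\epsilon)(k\beta+\theta)-L^{1/4}\quad\text{and}\quad\Lambda_x\le|D|e^{(1-\epsilon/2)L}.$$

We first show that $\Pr_x(\Omega_x)\to1$ uniformly on $D$.

Under $\Pr_x$, the indices in $\sigma$ contribute $(1-o(1))kb(x)$ to $Y_n(x)$. By (4.4) and Lemma 2.2, the other indices contribute a sum with mean $(1+o(1))\theta$ and variance at most $3$. Chebyshev's inequality settles the first requirement.

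For the second, let $N_x$ count the observations in $V_x$. Since $1+\varphi^x\ge1/2$ and $\binom{N_x}k/\binom nk\le(N_x/n)^k$,

$$\Lambda_x\le\left(\frac{2N_x}{n\pi_x}\right)^k\prod_{i=1}^n\{1+\varphi^x(X_i)\}.$$

With $\Pr_x$-probability at least $1-1/d$ we have $N_x\le d(k+2n\pi_x)$. By (4.5) the first factor is then at most $e^{kH+o(L)}$. The indices in $\sigma$ contribute at most $k=o(L)$ to the logarithm of the product. The others contribute a sum with variance $O(L)$ and mean

$$(n-k)P\{(1+\varphi^x)\log(1+\varphi^x)\}=(1+o(1))\theta^2/2.$$

The second requirement now follows from (4.3).

Return to the original law and put

$$W=|D|^{-1}\int_D\Lambda_x1_{\Omega_x}\,dx.$$

We have shown that $EW\to1$. Since $\Pr(W>0)\ge(EW)^2/EW^2$, it remains to prove that $EW^2\le1+o(1)$.

Let $\bar g(u)$ be the average of $g$ over $[u-\eta,u+\eta]$, and let $\bar G(t)=\prod\bar g(t_j)$. Let $\mathcal N$ be the set of $t\in\mathbb R^d$ at which at least one of $\prod\rho(t_j)$, $\bar G(t)$, $\bar G(-t)$ exceeds $L^{-5}$. Take $p=\max(2,d/\log L)$. By Jensen's inequality, $\int\bar g^p\le\int g^p$. Markov's inequality and (2.4), or simply $\int\rho^2<\infty$ in Case I, therefore give

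$$|\mathcal N|\le3L^{5p}(Cp^{-1/2})^d\le\exp\left\{-H+\tfrac d2\log\log L+O(d+\log L)\right\}=e^{-H+o(L)}.\tag{4.6}$$

The last step uses $\log L\le3L/d$ and $L/d\to\infty$.

Suppose that $x,y\in D$ and $t=\tau(x-y)\notin\mathcal N$. Then $V_x$ and $V_y$ are disjoint, for otherwise $|t|_\infty\le2\eta$ and $\bar G(t)$ would be close to one. Only disjoint pairs of index sets contribute to $\Lambda_x\Lambda_y$, and so

$$E\Lambda_x\Lambda_y\le\{1+P(\varphi^x\mid V_y)\}^k\{1+P(\varphi^y\mid V_x)\}^k\{1+P(\varphi^x\varphi^y)\}^{n-2k}.$$

If $k\ge1$, then $\theta b(x)\le2d^3\le2L^3$, and by (F)

$$kP(\varphi^x\mid V_y)\le2k\theta b(x)\bar G(t)\le4/L.$$

The same bound holds with $x$ and $y$ exchanged. Where $G^\circ_xG^\circ_y\ne0$ we have $f\le2\sqrt{f(x)f(y)}$, so

$$nP(\varphi^x\varphi^y)\le n\theta^2b(x)b(y)P(G^\circ_xG^\circ_y)\le2\theta^2\prod_j\rho(t_j)\le4/L^4.$$

Thus $E\Lambda_x\Lambda_y\le1+o(1)$ for these pairs.

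For every other pair, $E(\Lambda_x1_{\Omega_x}\Lambda_y1_{\Omega_y})\le|D|e^{(1-\epsilon/2)L}$. These pairs have measure at most $|D|\tau^{-d}|\mathcal N|$. By (4.6) and the identity $\tau^de^H=e^L$,

$$EW^2\le1+o(1)+\tau^{-d}|\mathcal N|e^{(1-\epsilon/2)L}=1+o(1).\qquad∎$$

**Lemma 4.3.** *In Case II, let $D\subset I$ be measurable, with $|D|\ge\tau^{-d/2}$ and $b\ge\beta$ on $D$. Then $\sup_DY_n\ge(1-\epsilon)\beta-L^{1/4}$ w.h.p.*

**Proof.** Let $N$ count the observations in $D$. It is binomial, and $EN\ge|D|n\underline f\ge(\sqrt\tau/C)^d\to\infty$. Let $N'$ count those $X_i\in D$ for which

$$b(X_i)\sum_{j\ne i}\{G_{X_i}(X_j)-PG_{X_i}\}<-L^{1/4}.$$

Conditioning on $X_i$, Chebyshev's inequality and Lemma 2.2 give $EN'\le2L^{-1/2}EN$. Hence $N'<N$ w.h.p. At an observation counted by $N$ but not by $N'$,

$$Y_n(X_i)\ge b(X_i)(1-PG_{X_i})-L^{1/4},$$

and $PG_x\to0$ uniformly. ∎

## 5. Relative Stability.

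**Theorem 5.1.** *Let $\tau\to\infty$, assume (K1) and (F), and suppose that Case I or Case II holds. Then for each $\epsilon\in(0,1)$, w.h.p.*

$$(1-\epsilon)\lambda_n(1-\epsilon)\le M_n^+\le M_n\le(1+\epsilon)\lambda_n(1+\epsilon).$$

**Proof.** The upper bound is Lemma 4.1 with $\epsilon/2$.

For the lower bound, choose $\beta$ and $k$ in (4.1) and (3.1) so that $k\beta+\theta\ge\lambda_n(1-\epsilon)-1$, where

$$D=\{x\in I:b(x)\ge\beta\},\qquad\ell=(1-\epsilon)L+\log|D|,\qquad\theta=\sqrt{2(\ell-kH)}.$$

If $k=0$ we may and do take $\beta=0$ and $D=I$. By (4.2), errors of size $o(\sqrt L)$ may be ignored. Lemmas 4.2 and 4.3 will be applied with $\epsilon/2$, which permits halving the measure of $D$ in (4.3). By passing to subsequences, we may suppose that the same alternative below holds for all $n$.

In Case I, apply Lemma 4.2 to $D$. In Case II, let $D_1=\{x\in D:b(x)\le d^3/\sqrt L\}$. If $|D_1|\ge|D|/2$, apply Lemma 4.2 to $D_1$.

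Otherwise $D_2=D\setminus D_1$ has measure at least $|D|/2$, and $b\ge\beta'=\max(\beta,d^3/\sqrt L)$ on $D_2$. There are two possibilities.

If $\ell\ge H$, apply Lemma 4.2 to $D_2$ with $k'=\lfloor\ell/H\rfloor$, $\beta'$ and $0$ in place of $k$, $\beta$ and $\theta$. This suffices. Indeed $k'\beta'\ge k\beta$ and $k'\beta'\ge\ell d/\sqrt L$, whence

$$\theta\le\sqrt{2\ell}\le(k'\beta'+\sqrt L)/\sqrt d.$$

If $\ell<H$, then $k=0$, $D=I$ and $(1-\epsilon)L<H$. Hence $\beta'\ge d^3/\sqrt L\ge2\sqrt{2L}\ge2\theta$, and Lemma 4.3 applied to $D_2$ finishes the proof. ∎

We now evaluate these bounds. Let $1\le A\le\infty$ and $0\le r<\infty$. For $1<A<\infty$ put

$$\Gamma(k)=kr\left(1-\sqrt{1-1/A}\right)+\sqrt{1-k/A},$$

$$\Gamma^-=\max_{0\le k<A}\Gamma(k),\qquad\Gamma^+=\max_{0\le k\le A}\Gamma(k),$$

the maxima being over integers. For $A=1$ put $\Gamma^\pm=\max(1,r)$. For $A=\infty$ put $\Gamma^\pm=1$ if $r\le1$, and $\Gamma^\pm=(r+r^{-1})/2$ if $r>1$. Thus $\Gamma^-=\Gamma^+$ unless $A$ is an integer greater than one.

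**Theorem 5.2.** *Let $\tau\to\infty$ and $d\to\infty$, and assume (K1), (K2) and (F). Suppose that*

$$1+\frac{2\log\tau}{\log d}\to A\in[1,\infty],\qquad\sqrt{n_*/n}\to r\in[0,\infty).$$

*Then for each $\epsilon>0$, $M_n/\sqrt{2L}\le\Gamma^++\epsilon$ w.h.p. If (M) holds, then also $M_n^+/\sqrt{2L}\ge\Gamma^--\epsilon$ w.h.p.*

*If instead $r=\infty$, while (M) holds and $n\ge c^dn_*$ for some $c>0$, then $M_n^+/\sqrt{2L}\to\infty$ in probability.*

**Proof.** By (2.1) we are in Case II, with $L/H\to A$ and $\bar b/b_*\to r$. We always have $\lambda_n(1+\epsilon)\le\psi(\bar b,(1+\epsilon)L)$. Under (M), for small $\epsilon$ we also have

$$\lambda_n(1-\epsilon)\ge\psi\bigl((1-\epsilon)\bar b,\ (1-2\epsilon)L\bigr).$$

Let $r<\infty$ and $t>0$. If $A<\infty$, then $b_*/\sqrt{2L}\to1-\sqrt{1-1/A}$. Provided that $tA$ is not an integer,

$$\frac{\psi(\bar b,tL)}{\sqrt{2L}}\to\max_{0\le k<tA}\left\{kr\left(1-\sqrt{1-1/A}\right)+\sqrt{t-k/A}\right\}.$$

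If $A=\infty$, then $b_*\sim H/\sqrt{2L}$, and the values $u=kH/L$ become dense in $[0,t]$. So

$$\frac{\psi(\bar b,tL)}{\sqrt{2L}}\to\max_{0\le u\le t}\left\{\frac{ru}2+\sqrt{t-u}\right\}.$$

At $t=1$ the last maximum is $1$ for $r\le1$. For $r>1$ it is attained at $u=1-r^{-2}$ and equals $(r+r^{-1})/2$.

The same formulas hold with $(1-\epsilon)\bar b$ and $(1-\epsilon)r$ in place of $\bar b$ and $r$. Apply Theorem 5.1 and let $\epsilon\downarrow0$. This gives all the stated bounds except the lower bound $r$ when $A=1$. That one follows from Lemma 4.3 with $D=\{x\in I:f(x)\le(1+\epsilon)\underline f\}$, because $b_*\sim\sqrt{2L}$ in this case.

If $r=\infty$, use the same lower bounds with $\bar b$ replaced by $r'b_*$, and let the constant $r'$ tend to infinity. ∎

**Theorem 5.3.** *Let $\tau\to\infty$ and assume (K1) and (F). Consider the assertion*

$$\frac{M_n^+}{\sqrt{2d\log(\tau\sqrt d)}}\to1\quad\text{and}\quad\frac{M_n}{\sqrt{2d\log(\tau\sqrt d)}}\to1\quad\text{in probability.}\tag{5.1}$$

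*(i) If $d$ is bounded and $\tau^d\log\tau=o(n\underline f)$, then (5.1) holds.*

*(ii) If $d\to\infty$, (K2) holds and $\liminf n/n_*\ge1$, then (5.1) holds.*

*(iii) If $d\to\infty$, (K2) and (M) hold, and $n\ge c^dn_*$ for some $c>0$, then each of the two statements in (5.1) is equivalent to $\liminf n/n_*\ge1$.*

**Proof.** For (i) we may pass to a subsequence on which $d$ is constant. Then Case I holds and $\lambda_n(t)=\sqrt{2tL}$, so Theorem 5.1 applies.

For (ii), the lower bound follows from Theorem 5.1 and (4.2). For the upper bound, pass to a subsequence on which the limits $A$ and $r\le1$ of Theorem 5.2 exist. We claim that $\Gamma^+=1$. This is immediate for $A=1$ or $A=\infty$. Otherwise $\Gamma(k)$ is concave on the real interval $[0,A]$, with

$$\Gamma(0)=1,\qquad\Gamma(1)=1+(r-1)\left(1-\sqrt{1-1/A}\right).\tag{5.2}$$

As $\Gamma(1)\le1$, concavity gives $\Gamma(k)\le1$ for all $k\in[1,A]$, which proves the claim.

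For (iii), suppose that $\liminf n/n_*<1$. Choose a subsequence on which $A$ and $r\in(1,\infty]$ exist. If $r<\infty$ then $\Gamma^->1$, by (5.2) when $1<A<\infty$ and by definition otherwise. For finite or infinite $r$, Theorem 5.2 now contradicts both statements in (5.1). ∎

**Centering at $f$.** In (5.1) we may replace $Ef_n$ by $f$ whenever

$$\sup_I\sqrt{\frac n{\tau^d}}\;\frac{|Ef_n-f|}{\|K\|_2^d\sqrt f}=o(\sqrt L).$$

Woodroofe's hypotheses are as follows: $d=1$; $K$ is Lipschitz with a finite first moment; $f$ is bounded, and is positive and Hölder of order $\nu\le1$ near the interval; $\tau^\alpha=o(n)$ for some $\alpha>1$; and $n=o(\tau^{1+2\nu})$. The bias is then $O(\tau^{-\nu})$, so the displayed condition holds. After rescaling the interval, part (i) yields his Theorem 5.1.

**Example 1.** Let $f$ be uniform on $[-1,2]^d$ and let $K(u)=\frac34(1-u^2)_+$. Conditions (F) and (M) hold for every $\tau\to\infty$, and $Ef_n=f$ on $I$. Here $n_*=(45\tau/16)^d/b_*^2$. If $\tau\sim\log d$ and $n_*/n\to r^2<\infty$, then in probability

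$$M_n\sim\max(1,r)\sqrt{d\log d}.$$

The fixed-dimensional formula would give $\sqrt{2d\log\log d}$.

**Example 2.** Let $f$ be the standard normal density on $\mathbb R^d$, with $d\to\infty$, and let $K$ have compact support and satisfy (K1) and (K2). If $\tau/d\to\infty$, then (F) holds with $B=e^{d/2}$ and $R$ constant.

On $I$, $\log(f/\underline f)$ lies between $\frac12\sum(1-x_j)$ and $\sum(1-x_j)$. The set where it is at most $s$ therefore has measure at most $(2s)^d/d!$, and at least $s^d/d!$ if $s\le1$. Hence (M) holds when $\log d=o(\log\tau)$, and the threshold is then $n_*$.

Now take $\tau\sim d^{5/4}$, so that $L/H\to7/2$ and (M) fails, and let $\bar b/\sqrt{2H}\to\xi\in(0,\infty)$. For $\bar b/d\le\beta\le(1-\epsilon)\bar b$, the level sets in (4.1) have measure $e^{-2H+o(H)}$. Larger $\beta$ give smaller sets, and smaller $\beta$ give at most $\sqrt{2tL}+o(\sqrt H)$. Theorem 5.1 yields

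$$M_n/\sqrt{2H}\to\max\left\{\sqrt{7/2},\ \xi+\sqrt{1/2}\right\}\quad\text{in probability.}$$

Thus (5.1) holds up to $\xi=\sqrt{7/2}-\sqrt{1/2}$, whereas $n=n_*$ corresponds to $\xi=\sqrt{7/2}-\sqrt{5/2}$. Condition (M) therefore cannot be dropped from part (iii).

## References

Bickel, P. J. and Rosenblatt, M. (1973). On some global measures of the deviations of density function estimates. *Ann. Statist.* **1**, 1071–1095.

Biroli, G. and Mézard, M. (2024). Kernel density estimators in large dimensions. arXiv:2408.05807.

Cramér, H. (1962). On the maximum of a normal stationary stochastic process. *Bull. Amer. Math. Soc.* **68**, 512–516.

Deheuvels, P. and Mason, D. M. (1992). Functional laws of the iterated logarithm for the increments of empirical and quantile processes. *Ann. Probab.* **20**, 1248–1287.

Giné, E. and Guillou, A. (2002). Rates of strong uniform consistency for multivariate kernel density estimators. *Ann. Inst. H. Poincaré Probab. Statist.* **38**, 907–921.

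Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, New York.

Mason, D. M. (2004). A uniform functional law of the logarithm for the local empirical process. *Ann. Probab.* **32**, 1391–1418.

McDonald, D. J. (2017). Minimax density estimation for growing dimension. arXiv:1702.08895.

Piterbarg, V. I. (1996). *Asymptotic Methods in the Theory of Gaussian Processes and Fields.* Amer. Math. Soc., Providence.

Rio, E. (1994). Local invariance principles and their application to density estimation. *Probab. Theory Related Fields* **98**, 21–45.

Siegmund, D. and Yakir, B. (2000). Tail probabilities for the null distribution of scanning statistics. *Bernoulli* **6**, 191–213.

Stute, W. (1982). A law of the logarithm for kernel density estimators. *Ann. Probab.* **10**, 414–422.

Stute, W. (1984). The oscillation behavior of empirical processes: the multivariate case. *Ann. Probab.* **12**, 361–379.

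Woodroofe, M. (1966). On the maximum deviation of the sample density. Technical Report No. 114, Department of Statistics, Stanford University.
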